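# Nearly Tight Bounds on Detecting Curved Edges with Rarely Firing Filters or Stable Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of detecting a smooth edge of length $\ell$ and signal-to-noise ratio $\mu$ in an $n\times n$ image with Gaussian noise, when distinct edges may lie a few pixels apart. We consider two classes of detectors. The first consists of adaptive searches that threshold arbitrary linear filters and raise a limited number of alarms on pure noise. The second consists of linear and dynamic programs that tolerate a fixed relative error in the noise level. Up to logarithmic factors, both must pay one operation for each distinguishable polynomial arc of length $\mu^{-2}$ in $n/\ell$ image strips. A strip algorithm attains this bound when the edge is long and smooth enough for such arcs to fit it. For edges that span the image and have at least three bounded derivatives, the cost is $n\mu^{-2}$ down to $\mu=n^{-1/4}$, a range in which the bound holds for every algorithm, and then $\mu^{-6}$ down to $n^{-1/3}$. Thus $n^{-1/3}$ is the limit of sublinear detection in both classes, although smoother edges can be detected below it from a vanishing fraction of the pixels.

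**Keywords** Curved edge detection · Computational lower bounds · Sublinear algorithms · Noisy images

## 1 Introduction

A faint edge becomes visible only after many pixels are averaged along it. As its shape is unknown, detectors search a large family of candidate curves. Some apply banks of matched filters [1,4,16], some prune the search from coarse to fine [3], and others use dynamic programming [2,15].

For large images this search is the main expense, which has prompted work on detectors that read only part of their input. Horev et al. [13] gave a sublinear algorithm for long straight edges and analyzed the trade-off between detection performance and pixel budget. Wang, Trouvé, Amit and Nadler [19] treated curved edges. With strips of $n^\kappa$ columns, they detect edges whose signal-to-noise ratio (SNR) is of order $n^{-\kappa/2}\sqrt{\ln n}$. Their runtime is $O(n^{1+\kappa}\log n)$ for $\kappa\le 1/2$ and $O(n^{4\kappa-1/2})$ for $1/2<\kappa<5/8$. They closed by asking for lower bounds on the number of operations, as a function of length, contrast and smoothness, and on the SNR detectable within a computational budget.

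Counting pixels cannot settle this question. Once curvature is visible in a strip, the strip holds many more candidate curves than pixels. Counting candidates does not settle it either. A filter of another shape might serve many curves at once, an adaptive search might discard most of them cheaply, and a dynamic program handles exponentially many.

We prove that these devices save at most logarithmic factors, under two restrictions. An adaptive search must raise a limited number of alarms on pure noise. A linear or dynamic program must remain reliable when the noise level is overestimated by a fixed percentage. For edges that span the image, have $r+1$ bounded derivatives and SNR $n^{-\kappa/2}$ with $\kappa<r/(r+1)$, the optimal cost in both classes has growth exponent

$$
1+\sum_{k=1}^{r}\big(1-k(1-\kappa)\big)_+=
\begin{cases}
1+\kappa & \kappa\in[0,\frac12]\\
3\kappa & \kappa\in[\frac12,\frac23]\\
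6\kappa-2 & \kappa\in[\frac23,\frac34]\\
\ \ \vdots
\end{cases}\tag{1}
$$

In the first range the lower bound needs no restriction, and it matches the runtime of [19]. The exponent reaches $2$ at $\kappa=2/3$, however smooth the edge. For $r\ge3$ this produces a gap: fainter edges can still be detected from $o(n^2)$ pixels, but both classes need superlinear work to do so. To our knowledge, these are the first lower bounds for this problem that exceed the number of pixels needed.

Section 2 states the problem, and Sect. 3 gives the two classes and the main theorem. Section 4 bounds the fraction of curves to which one filter can respond. Section 5 extends this bound to adaptive searches and linear programs, and describes the matching algorithm. Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Problem Setup

We observe an $n\times n$ image $U=u+\xi$, where the entries of $\xi$ are independent standard Gaussians. Contrast and SNR therefore coincide. A pixel $(x,y)$ lies in column $x$ and row $y$.

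Fix integers $r\ge1$ and $\omega\ge3$, and a vector $\boldsymbol b\in(0,\infty)^{r+1}$. As in [19], $\mathcal R_{\boldsymbol b,n}$ is the set of $(r+1)$-times differentiable functions $g:[0,n]\to(0,n)$ with
$$
\|g^{(k)}\|_\infty\le k!\,b_k\,n^{1-k},\qquad k=1,\dots,r+1 .
$$

**Definition 1** The image $u$ contains an *$(\ell,\mu)$-edge* if there are $g\in\mathcal R_{\boldsymbol b,n}$, a set of $\ell$ consecutive columns, and values $u_+,u_-$ with $|u_+-u_-|\ge\mu$, such that for each of these columns $x$ and each $k=1,\dots,\omega$,
$$
u(x,\lfloor g(x)\rfloor+k)=u_+,\qquad u(x,\lfloor g(x)\rfloor+1-k)=u_- .
$$
These pixels must lie in the image. Nothing is assumed about the others.

A detector is *reliable* if it declares an edge with probability at most $1/3$ when $u=0$, and at least $2/3$ whenever $u$ contains an $(\ell,\mu)$-edge.

The constant $\omega$ is the guaranteed separation between edges, as in [16,19]. Our bounds are minimax, and the hard images contain two parallel edges $\omega$ pixels apart. A lone edge between two large flat regions is easier to find, since wide masks can then be used.

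**Notations** We write $\wedge$ and $\vee$ for minimum and maximum, $\|\cdot\|$ for the Euclidean norm, and $\gamma$ for the standard Gaussian measure. Throughout, $n$ is large, $1\le\ell\le n$ and $n^{-1/2}\le\mu\le1$. Constants $c,C>0$ may change between occurrences. They depend only on $r,\boldsymbol b,\omega$ and the parameter $\delta$ below.

For $1\le L\le n$, put
$$
N_j(L)=\frac{L^{j(j+1)/2}}{n^{j(j-1)/2-1}},\qquad
N(L)=\max_{1\le j\le r}N_j(L)=n\prod_{k=1}^r\Big(1\vee\frac{L^k}{n^{k-1}}\Big).
$$
Up to constants, $N(L)$ is the size of the polynomial search space of [19] in a strip of width $L$. Finally, set
$$
M=\lfloor n/\ell\rfloor,\qquad T^*=M\,N(\mu^{-2}).\tag{2}
$$

## 3 Two Classes of Detectors

**Filter algorithms** A *filter algorithm* examines the image through tests of the form "is $\langle w,U\rangle>\tau$?". The filter $w\in\mathbb R^{n\times n}$ and the threshold $\tau$ are arbitrary, and may depend on earlier answers and on internal randomness. All other computation is free. A positive answer is an *alarm*.

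Let $T$ and $A$ be the expected numbers of tests and alarms on pure noise. We call the algorithm *sparing* if
$$
A\le \frac{c_0M^2}{\mu^{4}\ln^2 n},\tag{3}
$$
where $c_0$ is a small constant.

The a-contrario principle [7] allows about one alarm on pure noise, and the detection stage of [19] follows it. Condition (3) is much weaker: when $\mu<n^{-1/4}$, it allows at least $c_0n/\ln^2n$ alarms, each of which may redirect the search. The class also contains ReLU networks of any depth and any weights, provided the mean number of active units on pure noise obeys (3). Indeed, given which earlier units are active, the input to a unit is an affine function of $U$.

Some limit on alarms is unavoidable in this model. Without one, an algorithm could read a few strips by bisection and do the rest for free.

**Linear programming detectors** An *LP detector of size $T$* declares that there is no edge exactly when $U\in K$, where
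$$
K=\{X:\ (X,y)\in Q\text{ for some }y\}.\tag{4}
$$
Here $Q$ is a polyhedron given by $T$ linear inequalities and any number of linear equations, and $y$ may have any finite dimension. Fix $\delta\in(0,1)$, for instance $\delta=0.01$. The detector is *stable* if it is reliable both when the noise is $\xi$ and when it is $(1-\delta)\xi$.

Consider a dynamic program that starts from affine functions of $U$, combines them by sums, nonnegative multiples and maxima, and thresholds the result. Examples are the best-path searches with additive scores in [2,15]. Introduce a variable for each intermediate value, and replace each step $z=z_1\vee z_2$ by $z\ge z_1$ and $z\ge z_2$. A program with $k$ binary maxima then becomes an LP detector of size $2k+1$.

In either class, the *cost* is $T$ plus the expected number of pixels read on pure noise. Our main result is the following.

**Theorem 1**

(i) *Every reliable detector, of any kind, reads on average at least $cMn\mu^{-2}$ pixels of a pure noise image. This equals $cT^*$ if $\mu\ge n^{-1/4}$ or $r=1$.*

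(ii) *Let $\mu<n^{-1/4}$ and $r\ge2$. Every reliable sparing filter algorithm, and every stable LP detector, has*
$$
T\ \ge\ c\,T^*(\ln n)^{-3-r(r+1)/2}.
$$

(iii) *Suppose that, for a sufficiently large constant $C_0$,*
$$
C_0\,\mu^{-2}\ln n\le \ell\wedge n^{r/(r+1)} .\tag{5}
$$
*Then Algorithm 1 below errs with probability at most $2/n$, reads $O(Mn\mu^{-2}\ln n)$ pixels and performs at most $T^*(\ln n)^{O(1)}$ operations. It is both a sparing filter algorithm and a stable LP detector.*

Taking $\ell=n$ gives (1). For general lengths, the smallest SNR detectable at sublinear cost in these classes is, at the level of exponents, $\ell^{-1/2}\vee(n\ell)^{-1/6}$.

**Corollary 1** *Let $r\ge2$, $\ell=\lfloor n^\nu\rfloor$ and $\mu=n^{-\kappa/2}$, with fixed $\nu\in(0,1]$ and $\kappa\in[0,1]$. Put $\kappa^*=\nu\wedge\frac{1+\nu}3$. There is $\epsilon>0$ such that:*

(a) *If $\kappa<\kappa^*$, Algorithm 1 is reliable and runs in time $O(n^{2-\epsilon})$.*

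(b) *If $\kappa>\kappa^*$, no reliable sparing filter algorithm and no stable LP detector has cost below $n^{2+\epsilon}$.*

(c) *If $\kappa^*<\kappa<\nu\wedge\frac r{r+1}$, reliable detection is nevertheless possible from $O(n^{2-\epsilon})$ pixels.*

## 4 Edge Regularity and the Reach of a Filter

**Random ribbons** Fix $j\in\{1,\dots,r\}$ and $M$ disjoint blocks of $\ell$ consecutive columns. Choose one block $I$ uniformly at random. Independently, draw $a_0,\dots,a_j$ independently and uniformly from $[-1,1]$, and let
$$
g(x)=n\Big(\frac12+\beta\sum_{k=0}^j a_k\Big(\frac xn\Big)^k\Big),\qquad \beta=2^{-r-3}\min(1,b_1,\dots,b_r).
$$
Then $g\in\mathcal R_{\boldsymbol b,n}$ and $n/4\le g\le3n/4$. Define a ribbon and its noise-free image by
$$
\Gamma=\{(x,y):x\in I,\ g(x)<y\le g(x)+\omega\},\qquad v=\mu 1_\Gamma .
$$
The image $v$ contains an $(\ell,\mu)$-edge. We denote its law by $\pi_j$.

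**Lemma 1** *Let $0\le k\le j$ and condition on the block $I$. The probability that $\Gamma$ contains $k+1$ given pixels in distinct columns $x_0,\dots,x_k$ is at most*
$$
C\,n^{k(k-1)/2-1}\prod_{s<t}|x_s-x_t|^{-1}.
$$

Two quantities attached to a law $\pi$ on signals govern the lower bounds:
$$
\Phi(\rho)=\sup_{\|w\|\le\rho}\pi\big(|\langle w,v\rangle|\ge1\big),\qquad
\Psi=\big(\mathbb E\langle v,v'\rangle^2\big)^{1/2},
$$
where $v,v'$ are independent draws from $\pi$. Thus $\Phi(1)$ is the largest fraction of signals that move a single filter by one noise standard deviation, while $\Psi$ measures the overlap of two signals.

**Lemma 2** *For $\pi_j$ we have $\Psi\le C\mu^2\sqrt{\ln n}/M$.*

A filter matched to an arc of length about $\mu^{-2}$ responds to the ribbons that follow that arc. The next theorem limits the reach of every filter, whether wide, disconnected or oscillating.

**Theorem 2** *For $\pi_j$ with $2\le j\le r$, and every $\rho>0$,*
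$$
\Phi(\rho)\le \frac{C\,\rho^{\,j(j+1)}\ln^3n}{M\,N_j(\mu^{-2})}.
$$

This is a discrete weak-type $L^2\to L^{j(j+1)}$ estimate for sums along polynomial curves. The exponents are those of Strichartz's inequality [18] for $j=2$, and of Fourier restriction to the moment curve [8]. The Vandermonde change of variables in Lemma 1 is also classical in that subject. We give a direct proof on the pixel lattice. Its starting point is that a large response cannot come from a few short stretches of the curve, so it must involve $j+1$ well separated columns.

## 5 From One Filter to a Whole Detector

The first two results of this section concern arbitrary signals in $\mathbb R^d$.

### 5.1 Adaptive Searches

Counting the signals that affect each query is familiar from statistical query bounds [10], where an adversary may perturb the answers. Here all answers are exact and come from one image. Tests can therefore be strongly correlated, and small amounts of evidence can accumulate.

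We use the fact that the images consistent with the answers so far form a convex cell. The likelihood ratio of such a cell is controlled by its Gaussian barycenter, which acts as a single filter. We follow the martingale of barycenters, a device also used in communication complexity [12]. Its jumps are controlled by $\Phi$, and its accumulated movement by $\Psi$ and the number of alarms.

**Theorem 3** *Let $\pi$ be a finitely supported law on $\mathbb R^d$. Suppose a filter algorithm declares a signal with probability at most $1/3$ on $\xi$, and at least $2/3$ on $v+\xi$ with $v\sim\pi$. If $T<\infty$ and $D=\lceil20T\rceil$, then*
$$
D\,\Phi\big(\sqrt{2\ln(20D)}\big)+\Psi\sqrt{(A+2)\ln(D+1)}\ \ge\ \frac1{3000}.
$$

### 5.2 Linear and Dynamic Programs

The set (4) may have exponentially many facets, so a union bound over its facets is useless. It does, however, contain the acceptance region of a bank of only $T$ filters.

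**Theorem 4** *Let $K\subset\mathbb R^d$ have the form (4) with $T\ge1$ inequalities, and let $\gamma(K)\ge2/3$. There are vectors $w_1,\dots,w_T$ of norm at most $C\sqrt{\ln(2T)}$, with $C$ absolute, such that*
$$
\{z:\ |\langle w_i,z\rangle|\le1\text{ for all }i\}\subset K .
$$

The proof truncates the slack functions of $Q$ and bounds their linear parts. Bounding the low-degree parts of slack functions is an idea from lower bounds for extended formulations; see Chan et al. [6] and, closest to our setting, Fawzi [9].

### 5.3 A Matching Strip Algorithm

The upper bound carries the line integral recursion of [4] over to polynomials, as proposed in the discussion of [19]. Similar merging schemes are used in pulsar searches [14]. We include it to show that the lower bounds are tight.

Let $L=2^J$ be the smallest power of two with $\mu^2L\ge16(r+4)\ln n$. We use the strips of $L$ columns that start at columns $1,\ 1+\lfloor\ell/2\rfloor,\ 1+2\lfloor\ell/2\rfloor,\dots$ and fit in the image. Each strip is split dyadically.

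On a piece $B=\{x_B+1,\dots,x_B+2^s\}$, write polynomials as
$$
p(x)=\sum_{k=0}^r a_k\Big(\frac{x-x_B}{2^s}\Big)^k .
$$
With $b_0=1$, the search space $\mathcal S_B$ consists of those with
$$
a_k\in\Delta_s\mathbb Z,\qquad |a_k|\le b_k2^{sk}n^{1-k}+C_1,\qquad \Delta_s=\frac1{2(r+1)(J-s+1)^2}.
$$
The constant $C_1$ is chosen so that a polynomial of degree at most $r$ bounded by $3/2$ on $[0,1]$ has coefficients bounded by $C_1-1$. For any polynomial $p$ of degree at most $r$, let $[p]_B\in\mathcal S_B$ be obtained by moving each coefficient on $B$ to the nearest allowed value.

The pixel response is $R(x,y)=(U(x,y+2)-U(x,y-1))/\sqrt2$, or zero if one of these pixels is outside the image.

**Algorithm 1** Dyadic Curved Edge Detection

1. For each one-column piece $B=\{x\}$ and $p\in\mathcal S_B$, set $F_B(p)=R(x,\lfloor p(x)\rfloor)$.
2. For $s=1,\dots,J$, each piece $B$ of width $2^s$ with halves $B',B''$, and each $p\in\mathcal S_B$, set
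$$F_B(p)=F_{B'}([p]_{B'})+F_{B''}([p]_{B''}).$$
3. Declare an edge if $|F_B(p)|>\tau:=\sqrt{2(r+4)L\ln n}$ for some whole strip $B$ and some $p\in\mathcal S_B$.

## 6 Discussion and Future Work

For sparing filter algorithms and stable linear programs, and under (5), the cost of detecting a curved edge is the quantity (2) up to logarithmic factors. For $\mu\ge n^{-1/4}$ the bottleneck is reading pixels. For fainter edges it is the search, and smoothness beyond three derivatives does not enlarge the range of exponents at which that search is sublinear.

When $\mu<n^{-1/4}$, we have not proved the bound $T^*$ for all algorithms. The two classes leave out, in general, schemes that threshold every pixel and then vote, densely active networks, semidefinite programs, and convex statistics that depend on knowing the exact noise level. It remains open whether any algorithm detects a parabolic ribbon of SNR $n^{-1/3-\epsilon}$ in sublinear time. We have also made no attempt to optimize the logarithmic factors.

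## Appendix 1: Auxiliary Inequalities

We use two published results.

*Finner's inequality* [11]. Let $f_1,\dots,f_m\ge0$ be functions of subsets of finitely many variables, each variable ranging over a finite set. If each variable occurs in exactly $j$ of the functions, then $\sum\prod_e f_e\le\prod_e(\sum f_e^{\,j})^{1/j}$. Each sum on the right runs over the variables of $f_e$.

*Prékopa's theorem* [17]. A convolution of log-concave functions is log-concave. In particular, $z\mapsto\mathbb P(z+\xi\in P)$ is log-concave when $P$ is convex.

For a set $P$ with $\gamma(P)>0$, let $m_P=\mathbb E[\xi\mid\xi\in P]$.

**Lemma 3** *Let $P$ be convex, and let $P'\subset P$ be measurable with $\gamma(P')>0$. Then*
$$
\mathbb P(z+\xi\in P)\le\gamma(P)\,e^{\langle z,m_P\rangle}\quad\text{for all }z,\tag{6}
$$
$$
\|m_{P'}-m_P\|^2\le2\ln\frac{\gamma(P)}{\gamma(P')}.\tag{7}
$$

*Proof* We have $\mathbb P(z+\xi\in P)=e^{-\|z\|^2/2}\,\mathbb E[e^{\langle z,\xi\rangle}1_P(\xi)]$. Its logarithm is concave in $z$ and has gradient $m_P$ at zero, which gives (6). Equivalently, $\mathbb E[e^{\langle z,\xi-m_P\rangle}\mid P]\le e^{\|z\|^2/2}$. By Jensen's inequality,
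$$
e^{\langle z,m_{P'}-m_P\rangle}\le\mathbb E[e^{\langle z,\xi-m_P\rangle}\mid P']\le\frac{\gamma(P)}{\gamma(P')}e^{\|z\|^2/2}.
$$
Taking $z=m_{P'}-m_P$ gives (7). □

## Appendix 2: Proofs

**Proof of Lemma 1** Condition also on $a_{k+1},\dots,a_j$. The map from $(a_0,\dots,a_k)$ to $(g(x_0),\dots,g(x_k))$ is affine, and its determinant has absolute value
$$(\beta n)^{k+1}\prod_{s<t}\frac{|x_s-x_t|}{n}.$$
The event confines the image of this map to a cube of side $\omega$. The bound follows, since $k(k+1)/2-(k+1)=k(k-1)/2-1$. □

**Proof of Lemma 2** We have $\langle v,v'\rangle=\mu^2|\Gamma\cap\Gamma'|$. Fix $\Gamma'$. With probability $1/M$ the ribbon $\Gamma$ uses the same block, and otherwise the two are disjoint. Expand $|\Gamma\cap\Gamma'|^2$ over pairs of pixels of $\Gamma'$. Apply Lemma 1 with $k=0$ to pairs in one column, and with $k=1$ to the others. This gives
$$
\mathbb E|\Gamma\cap\Gamma'|^2\le\frac CM\Big(\frac\ell n+\sum_{x\ne x'}\frac1{n|x-x'|}\Big)\le\frac{C\ell\ln n}{Mn}\le\frac{C\ln n}{M^2},
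$$
where $x,x'$ range over the block. □

**Proof of Theorem 2** Condition on the block $I$. We claim that for every $f\ge0$ with $\|f\|=1$ and every $\theta>0$,
$$
\mathbb P\Big(\sum_{\Gamma}f\ge\theta\Big)\le C\,n^{j(j-1)/2-1}\,\theta^{-j(j+1)}\ln^3n.\tag{8}
$$
To deduce the theorem, let $w_I$ be the restriction of $w$ to the columns of $I$. If $w_I\neq0$, apply (8) with $f=|w_I|/\|w_I\|$ and $\theta=1/(\mu\|w_I\|)$. Then average over the blocks, using $\sum_I\|w_I\|^{j(j+1)}\le\|w\|^{j(j+1)}$.

To prove (8), put $h=\theta^2/(12j^2\omega)$. If $h<1$, the right side of (8) exceeds one for $C$ large enough, because $j\ge2$. So assume $h\ge1$, and for $x\in I$ define
$$
Y_x=\sum_{y:(x,y)\in\Gamma}f(x,y),\qquad c_x=\Big(\sum_yf(x,y)^2\Big)^{1/2}.
$$
Then $Y_x\le\sqrt\omega\,c_x$ and $\sum_xc_x^2\le1$. Call $(x_0,\dots,x_j)\in I^{j+1}$ *separated* if $|x_s-x_t|\ge h$ for all $s\ne t$, and let
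$$
Z=\sum_{\text{separated}}\ \prod_{s=0}^jY_{x_s}.
$$

At most $3h$ columns lie at distance less than $h$ from a given column. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{3\omega h}=\theta/(2j)$ to $\sum_xY_x$. Suppose that $\sum_xY_x\ge\theta$. After any choice of at most $j$ columns, those at distance at least $h$ from all of them still contribute at least $\theta/2$. Summing over $x_j,x_{j-1},\dots,x_0$ in turn, we obtain
$$
\sum_\Gamma f\ge\theta\quad\Longrightarrow\quad Z\ge(\theta/2)^{j+1}.\tag{9}
$$

Next we bound $\mathbb EZ^2$. Since $Y_x^2\le\omega\sum_yf(x,y)^21_{(x,y)\in\Gamma}$, Lemma 1 gives, for distinct columns,
$$
\mathbb E\prod_sY_{x_s}^2\le Cn^{j(j-1)/2-1}\prod_sc_{x_s}^2\prod_{s<t}|x_s-x_t|^{-1}.
$$
Let $W(x,x')=(c_xc_{x'})^{1/j}|x-x'|^{-1/2}$ if $|x-x'|\ge h$, and $W(x,x')=0$ otherwise. Each index $s$ belongs to exactly $j$ of the $j(j+1)/2$ pairs. The triangle inequality in $L^2$, followed by Finner's inequality, yields
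$$
\mathbb EZ^2\le Cn^{j(j-1)/2-1}\Big(\sum_{x_0,\dots,x_j}\prod_{s<t}W(x_s,x_t)\Big)^2
\le Cn^{j(j-1)/2-1}\Big(\sum_{x,x'}W(x,x')^j\Big)^{j+1}.
$$
As $\sum_xc_xc_{x+k}\le1$ for each $k$, the last sum is at most $2\sum_{h\le k\le n}k^{-j/2}$. This is at most $C\ln n$ for $j=2$, and at most $Ch^{1-j/2}$ for $j\ge3$. In both cases,
$$
\mathbb EZ^2\le Cn^{j(j-1)/2-1}\,\theta^{(2-j)(j+1)}\ln^3n .
$$
Markov's inequality for $Z^2$, together with (9), proves (8). □

**Proof of Theorem 3** An algorithm with $T=0$ never examines its input, so $D\ge1$. Stop and declare a signal whenever the algorithm requests more than $D$ tests. This does not reduce its power. By Markov's inequality, it adds at most $1/20$ to the false positive probability.

Now fix the internal randomness. We obtain a decision tree of depth at most $D$. Let $\alpha$ be its false positive probability, $p_v$ its probability of declaring a signal on $v+\xi$, and $A'$ its expected number of alarms on $\xi$. Tests with $w=0$ can be removed. We identify a node with its convex cell of inputs.

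*Step 1: removing very unlikely answers.* Let $\eta=1/(20D)$, and modify the tree from the root down. Suppose that at a node with current cell $P$, one answer has probability less than $\eta$ under $\gamma(\cdot\mid P)$. Move the threshold so as to enlarge that side until its conditional probability is exactly $\eta$. Make that side a leaf that declares a signal. On the other side the original answer is unchanged, and we continue with the corresponding subtree.

The new tree declares a signal whenever the old one does, and its false positive probability is at most $\alpha+D\eta$. On each input it raises at most one more alarm. All its cells are convex, and by (7) every child $P'$ of a node $P$ satisfies
$$
\|m_{P'}-m_P\|\le\rho:=\sqrt{2\ln(20D)}.\tag{10}
$$

*Step 2: the barycenter martingale.* Let $m_t$ be the barycenter of the cell reached by $\xi$ after $t$ tests, kept constant once a leaf is reached. This is a martingale with $m_0=0$.

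A leaf is determined by the list of times of its alarms. Adding an end symbol gives a prefix-free code over $D+1$ symbols, of expected length at most $A'+2$. The entropy of the leaf reached by $\xi$ therefore satisfies $H\le(A'+2)\ln(D+1)$.

Let $G=\mathbb E\,m_Dm_D^{\top}$. By Jensen's inequality, $0\preceq G\preceq \mathrm{Id}$. By (7) with outer set $\mathbb R^d$,
$$
\operatorname{tr}G=\sum_{\text{leaves }P}\gamma(P)\|m_P\|^2\le2H .
$$
Hence $G$ has Frobenius norm at most $\sqrt{2H}$. The matrix $\Sigma=\mathbb E_\pi vv^\top$ has Frobenius norm $\Psi$, so
$$
\mathbb E_\pi\mathbb E\langle v,m_D\rangle^2=\operatorname{tr}(\Sigma G)\le\Psi\sqrt{2H}.\tag{11}
$$

*Step 3: marked nodes.* For a fixed $v$, mark a node $P$ if either

- $|\langle v,m_P\rangle|>0.1$, or
- $P$ has a child $P'$ with $|\langle v,m_{P'}-m_P\rangle|\ge1$.

Let $q_v$ be the probability that the path of $\xi$ meets a marked node. This path does not depend on $v$. We bound the first kind of mark by Doob's inequality and (11). We bound the second by (10) and a union bound over the at most $2D$ children along the path. Thus
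$$
\mathbb E_\pi q_v\le100\,\Psi\sqrt{2H}+2D\,\Phi(\rho).\tag{12}
$$

*Step 4: change of measure.* If $P$ is the first marked node on its path, then it is the root or its parent is unmarked. In either case $\langle v,m_P\rangle\le1.1$. These nodes have disjoint cells, so by (6) the path of $v+\xi$ meets a marked node with probability at most $e^{1.1}q_v$. Again by (6), every unmarked leaf $P$ has probability at most $e^{0.1}\gamma(P)$ under $v+\xi$. Consequently,
$$
p_v\le e^{0.1}(\alpha+D\eta)+e^{1.1}q_v .
$$
Average over $v$ and the internal randomness, using (12) and the concavity of the square root. Since $e^{0.1}(\frac13+\frac1{20}+\frac1{20})<\frac12$, we get
$$
\frac23\le\frac12+e^{1.1}\Big(2D\,\Phi(\rho)+100\,\Psi\sqrt{2(A+2)\ln(D+1)}\Big).
$$
The theorem follows because $6e^{1.1}\cdot100\sqrt2<3000$. □

**Proof of Theorem 4** For $X\in K$, let $y(X)$ be the vector of least norm with $(X,y(X))\in Q$. This function is piecewise affine with finitely many pieces, so all expectations below exist. Let $q_i(X)\ge0$ be the slack of the $i$th inequality at $(X,y(X))$. Write $\mathbb E_K$ for expectation under $\gamma(\cdot\mid K)$, and set
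$$
\bar q_i=\mathbb E_Kq_i,\qquad K'=\{X\in K:\ q_i(X)\le4T\bar q_i\text{ for all }i\}.
$$
By Markov's inequality, $\gamma(K'\mid K)\ge3/4$, so $\gamma(K')\ge1/2$.

Let $\mathbb E'$ denote expectation under $\gamma(\cdot\mid K')$, and let $m'$ and $S$ be the mean and covariance of this law. By (7), $\|m'\|\le\sqrt{2\ln2}$. For a unit vector $e$, the variable $\langle e,X\rangle$ has density at most $2/\sqrt{2\pi}<1$ under this law. Its variance is therefore at least $1/12$, and $S^{-1}$ has operator norm at most $12$.

Put $f_i=q_i/\bar q_i$, with $f_i=0$ if $\bar q_i=0$. On $K'$ we have $q_i=\bar q_if_i$ and $0\le f_i\le4T$. Also $\mathbb E'f_i\le4/3$. Splitting at $|\langle e,X\rangle|=t:=\sqrt{2\ln(2T)}$ gives
$$
\mathbb E'\big[f_i\,|\langle e,X\rangle|\big]\le\tfrac43t+8T\sqrt{2/\pi}\,e^{-t^2/2}\le\tfrac43t+4 .
$$
Hence the vectors
$$
w_i=4S^{-1}\mathbb E'[f_i\,(X-m')]
$$
have norm at most $C\sqrt{\ln(2T)}$.

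Suppose $|\langle w_i,z\rangle|\le1$ for all $i$. The function $\psi(X)=4\langle S^{-1}z,X-m'\rangle$ satisfies
$$
\mathbb E'\psi=0,\qquad \mathbb E'[\psi X]=4z,\qquad \mathbb E'[\psi q_i]=\bar q_i\langle w_i,z\rangle.
$$
Consider the point
$$
\mathbb E_K\big[(X,y(X))\big]+\mathbb E'\big[\psi(X)\,(X,y(X))\big].
$$
It is an average of points of $Q$ against a signed measure of total mass one, so it satisfies the equations of $Q$. Its $i$th slack is $\bar q_i(1+\langle w_i,z\rangle)\ge0$. It therefore lies in $Q$, and $m_K+4z\in K$.

Finally, $K$ is closed and convex. It contains the ball of radius $0.4$ about the origin, since otherwise it would lie in a half-space of Gaussian measure below $0.66$. By (7), $\|m_K\|<1$, so $-m_K/3\in K$. Thus
$$
z=\tfrac14(m_K+4z)+\tfrac34(-m_K/3)\in K. \qquad\square
$$

**Proof of Theorem 1(i)** We use the standard divergence argument for adaptive sensing; see [5]. Fix a ribbon. By the chain rule, the Kullback–Leibler divergence of the detector's observations under $\xi$, relative to those under $v+\xi$, is $\mu^2/2$ times the expected number of pixels of $\Gamma$ read under $\xi$. By reliability and Pinsker's inequality, it is at least $2/9$.

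Now average over $\pi_1$. By Lemma 1, each pixel belongs to $\Gamma$ with probability at most $C/(Mn)$. The expected number of pixels read is therefore at least $cMn\mu^{-2}$. If $\mu^{-2}\le\sqrt n$ or $r=1$, then $N(\mu^{-2})=n\mu^{-2}$. □

**Proof of Theorem 1(ii)** Since $\mu^{-2}>\sqrt n$, we have $T^*=MN_j(\mu^{-2})$ for some $j\ge2$. We use the law $\pi_j$. We may assume $T\le T^*\le n^{r+2}$.

For a sparing filter algorithm, Lemma 2 and (3) bound the second term in Theorem 3 by $C(c_0+2n^{-1}\ln^2n)^{1/2}$. This is less than $1/6000$ when $c_0$ is small and $n$ is large. Hence $D\,\Phi(C\sqrt{\ln n})\ge1/6000$. Theorem 2 gives $D\ge cT^*(\ln n)^{-3-j(j+1)/2}$. This lower bound tends to infinity and $D\le20T+1$, so the claim follows.

For a stable LP detector, $\gamma(K)\ge2/3$ and $K$ is not the whole space, so $T\ge1$. Take $w_1,\dots,w_T$ from Theorem 4. Suppose a ribbon image $v$ satisfies $|\langle w_i,v\rangle|\le\delta$ for all $i$. Then $v/\delta\in K$, and by convexity $v+(1-\delta)\xi\in K$ whenever $\xi\in K$. The detector would miss this edge with probability at least $2/3$, contrary to stability. So every ribbon has $|\langle w_i/\delta,v\rangle|>1$ for some $i$, and
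$$
1\le T\,\Phi\big(C\delta^{-1}\sqrt{\ln n}\big).
$$
Theorem 2 completes the proof. □

**Proof of Theorem 1(iii)** For $C_0$ large, (5) gives $L\le\ell/2$ and $b_{r+1}L^{r+1}n^{-r}\le1/2$. There are $O(M)$ strips, and any $\ell$ consecutive columns contain one of them. The algorithm reads $O(MnL)$ pixels.

*Runtime.* A piece of width $2^s$ has $O((J-s+1)^{2r+2}N(2^s))$ table entries, each computed in $O(1)$ operations. From the definition of $N_j$ we have $N(2^s)\le n2^s+8^{s-J}N(L)$. The work per strip is thus at most
$$
C\sum_{s=0}^J2^{J-s}(J-s+1)^{2r+2}N(2^s)=O\big(nL\ln^{2r+3}n+N(L)\big).
$$
Moreover, $N(L)\le(C\ln n)^{r(r+1)/2}N(\mu^{-2})$. This gives the stated runtime.

*Pure noise.* For a whole strip $B$, each $F_B(p)$ sums one pixel response per column. It is therefore a linear filter of norm at most $\sqrt L$. There are $O(MN(L))\le n^{r+3}$ such filters, and each crosses $\pm\tau$ with probability at most $2n^{-r-4}$. The expected number of alarms is at most $2/n$. This bounds the false positive probability and implies (3).

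*An edge.* Let $g$ be an edge that crosses a strip, and let $B$ be a piece of width $2^s$ in that strip. On the interval $[x_B,x_B+2^s]$, the degree $r$ Taylor polynomial of $g$ at $x_B$ is within $1/2$ of $g$. Its coefficients are bounded by $b_k2^{sk}n^{1-k}$. If a polynomial $p$ is within $1$ of $g$ on this interval, its coefficients differ from these by at most $C_1-1$. Rounding them to $\Delta_s\mathbb Z$ then stays within the allowed range, and on this interval
$$
|[p]_B-p|\le\frac{(r+1)\Delta_s}2=\frac1{4(J-s+1)^2}.
$$
Start with the rounded Taylor polynomial of the whole strip, and follow the recursion down. By induction, every polynomial encountered is within $\frac12+\frac14\sum_{i\ge1}i^{-2}<1$ of $g$ on its piece.

The row used in each column thus differs from $\lfloor g(x)\rfloor$ by at most one. Since $\omega\ge3$, each pixel response has mean $(u_+-u_-)/\sqrt2$. The mean of their sum is at least $\mu L/\sqrt2\ge2\tau$ in absolute value, so the edge is missed with probability at most $n^{-r-4}$.

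Both error bounds remain valid at any smaller noise level. The set of images declared edge-free is described by two inequalities per filter. The algorithm is therefore also a stable LP detector. □

**Proof of Corollary 1** If $\kappa<\nu\wedge\frac r{r+1}$, then (5) holds, and Algorithm 1 reads $O(n^{2-\nu+\kappa}\ln n)$ pixels. This proves (c).

If $\kappa<\kappa^*$, then (5) holds because $\kappa^*\le\nu\wedge\frac23$. The exponent of $T^*$ is $1-\nu+((1+\kappa)\vee3\kappa)<2$, which proves (a).

For (b), suppose first that $\kappa>\nu$. Theorem 1(i) would then require more than $n^2$ pixels, so no detector is reliable. Otherwise $\frac{1+\nu}3<\kappa\le\nu$, which forces $\kappa>1/2$. Theorem 1(ii) applies, with $T^*\ge cn^{1-\nu+3\kappa}$ and $1-\nu+3\kappa>2$. □
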